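# EXACT ERROR EXPONENTS FOR CONSENSUS CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $n$ objects form $K$ clusters, and that we observe $N$ noisy copies of this clustering, each with its cluster names shuffled. Zhou, Dudeja and Amini proved that when every copy is informative enough, one can match the misclassification rate $e^{-NI}$ of a supervised oracle that knows the shuffles. We determine the optimal rate without this requirement. For $K=n^{o(1)}$ and clusters of size $n^{1-o(1)}$, the local minimax risk is $e^{-(1+o(1))NJ}$, where $J$ is $I$ times the posterior overlap of a $K\times K$ Gaussian matching problem. For equal cluster sizes, this holds once $N\to\infty$ and $NJ\gg\log^2K$, and the order $\log^2K$ cannot be lowered in general. In that case the supervised rate is attainable exactly when $\sqrt{4nI/K}-\sqrt{2\log K}\to\infty$, whereas the earlier theorem needs $nI/K\gg K$. We also obtain the sharp threshold for exact recovery. For a bounded number of comparable clusters, a polynomial-time algorithm attains the rate without knowing the noise level.

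## 1 INTRODUCTION

Consensus clustering merges several partitions of the same objects into one. The inputs may come from different algorithms, or from repeated runs of a randomized one. Voting object by object is not directly possible, because cluster 1 of one input need not correspond to cluster 1 of another. This paper computes the statistical cost of not knowing the correspondence.

Let $z^*\in[K]^n$ be the true label vector, with $K\ge2$. Denote its clusters by $\mathcal C_a$ and their sizes by $n_a$, and put
$$m=\min_a n_a,\qquad R=n/m\ge K .$$
With $H$ the Hamming distance, the loss is $\mathrm{Mis}(z,z')=n^{-1}\min_\pi H(z,\pi z')$, where $\pi$ ranges over permutations of $[K]$. We use the random perturbation model (RPM) of Zhou, Dudeja and Amini [1].

**Definition 1 (RPM).** Let $p\in(0,1)$. Independently for each $i$, let $y_i'$ equal $z_i^*$ with probability $1-p$, and be uniform on $[K]$ otherwise. An input is $y=\pi y'$, where $\pi$ is an independent uniform permutation. We write $\mathcal L_{z^*}$ for its law and observe independent inputs $y_1,\dots,y_N$.

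Taking $\pi$ uniform loses nothing, since the statistician can always shuffle the names again. Set
$$\theta=1-p,\qquad q=p/K,\qquad \lambda=1+\theta/q,\qquad I=-\log\big(1-q(\sqrt\lambda-1)^2\big).\tag{1}$$
This $I$ is the supervised exponent of [1]. Their main result, [1, Theorem 2], shows that local refinement gives $\mathrm{Mis}\le e^{-(1-o(1))NI}$ with high probability, provided that
$$mp(1\wedge I)/K\to\infty,\qquad NI/\log K\to\infty,\tag{2}$$
and that an initial estimate with $o(mpI/K)$ errors is available. It leaves open whether the first condition in (2) is needed, and what the rate is when it fails.

**Our contributions**

1. We identify an exponent $J\le I$ and prove matching upper and lower bounds $e^{-(1+o(1))NJ}$, allowing unequal cluster sizes and growing $K$ (Theorem 2). This includes the range in which no input can be aligned with the truth. Exact recovery has its threshold at $NJ=\log n$.
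2. For equal cluster sizes, we give a necessary and sufficient condition for the supervised rate, and the shape of the transition (Corollary 1). We also show that our requirement on $N$ has the right order (Appendix A).
3. For arbitrary $K$, we attain the supervised rate with $m\to\infty$ and $mI/\log K\to\infty$ in place of the first condition in (2) (Theorem 3(a)).
4. We attain the exponent $J$ in polynomial time and without knowing $p$. When $R$ is bounded, this needs no extra assumption (Theorem 3(b)).

**Related work** Cluster ensembles were popularized by [2], and a jury theorem for mean partitions appears in [3]. We know of no sharper result for the RPM than that of [1]. Exact exponents are known for crowdsourcing [4] and bipartite networks [5], under conditions that let the nuisance parameters be estimated well. As in [1], the answer there is the exponent of an oracle that knows these parameters.

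Exponents below the oracle's are known for high-dimensional Gaussian mixtures. They were found for two components in [6] (see also [7]), at the exact recovery threshold in [8], and recently for a growing number of components in [9]. The unknown centers in those papers are arbitrary vectors, and the loss in the exponent is a rational function of the signal strength. Our nuisance parameters are permutations, which produces a phase transition. Describing one factor of a long low-rank matrix through a Gaussian channel also appears in [10], for squared error and fixed rank.

## 2 SOFT ALIGNMENT AND INITIAL ESTIMATES

All parameters may vary along a sequence of problems. Norms are Euclidean or Frobenius unless marked otherwise. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 2.1 LIFTING TO DOUBLY STOCHASTIC MATRICES

Let $P_\pi$ be the matrix whose row $a$ is the basis vector $e_{\pi(a)}$. For a $K\times K$ matrix $\Theta$, define the doubly stochastic matrix
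$$\mathcal M(\Theta)=\frac{\sum_\pi P_\pi\, e^{\langle P_\pi,\Theta\rangle}}{\sum_\pi e^{\langle P_\pi,\Theta\rangle}} .$$
If $F_{ac}=\#\{i:z_i^*=a,\ y_i=c\}$ is the confusion table of an input, then $\mathcal M(F\log\lambda)=\mathbb E[P_\pi\mid y]$.

Our exponent is defined by a Gaussian version of this table. Put $s_a=4n_aI$ and $s=4mI$. With $\pi$ uniform and $W_{ac}$ independent standard normals, let
$$\Theta_{ac}=s_a1\{c=\pi(a)\}+\sqrt{s_a}\,W_{ac},\qquad \nu=\mathcal M(\Theta)=\mathbb E[P_\pi\mid\Theta].\tag{3}$$
Writing $\nu_a$ for row $a$ of $\nu$, define
$$\rho_{ab}=\tfrac12\mathbb E\|\nu_a-\nu_b\|^2\in[0,1],\qquad \boxed{J=I\min_{a\ne b}\rho_{ab}.}\tag{4}$$
Let $\rho_K(s)$ be the common value of the $\rho_{ab}$ when every $s_a$ is replaced by $s$, and put $J_0=I\rho_K(s)$.

**Proposition 1.** *For all $K\ge2$ and $s>0$, the following hold.*

*(a) Each $\rho_{ab}$ is nondecreasing in each $s_k$, and $\rho_K(s)\ge s/(s+K)$.*

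*(b) Let $\gamma=(\log K-s/2)/\sqrt s$ and $v(s)=\bar\Phi(\gamma)+K^{-1}e^s\bar\Phi(\sqrt s-\gamma)$. Up to universal constants,*
$$\rho_K(s)\asymp(1\wedge s)\,v(s).$$
*Moreover, $\rho_K(s)\lesssim\rho_K(s')$ whenever $s'\ge s-\min(1,s/2)$.*

*(c) If $K\to\infty$ and $\sqrt s-\sqrt{2\log K}\to x\in[-\infty,\infty]$, then $\rho_K(s)\to\Phi(x)$. Along any sequence, $\rho_K(s)\to1$ if and only if $\sqrt s-\sqrt{2\log K}\to\infty$.*

Since $s\le s_a\le Rs$, we have $J_0\le J\le I\rho_K(Rs)$. Thus $J_0=J$ for equal cluster sizes, and $J_0\asymp J$ for bounded $R$.

### 2.2 CONSISTENCY

We use three sets of assumptions. The main one is (A).

- **(A)** $N\to\infty$, $\ \log R=o(\log n)$, and $NJ_0/(\log K\log R)\to\infty$.
- **(B)** $N,m\to\infty$, $\ mI/\log K\to\infty$, and $NI/\log R\to\infty$.
- **(C)** $\log R=o(\log n)$ and $N\theta^2(1\wedge n\theta^2)/R^{10}\to\infty$.

Since $I\ge\theta^2/4$, Proposition 1(a) shows that (C) implies (A). For bounded $R$ they are equivalent, because then $J\lesssim I(1\wedge nI)$, and $I\lesssim\theta^2$ for $\theta\le1/2$.

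Call a sequence *strong* if $m\to\infty$ and $s/\log K\to\infty$. Call it *weak* if $\log R=o(\log n)$ and $s=O(\log K)$. Every sequence satisfying (A) has a subsequence of one of these types. In the strong case, $J_0\sim J\sim I$ by Proposition 1(c), and (A) implies (B).

Fix $\varepsilon\in(0,1)$ and reserve the first $N_0=\lceil\varepsilon N\rceil$ inputs for an initial estimate $\tilde z$. The *maximum likelihood estimate* (MLE) maximizes $\prod_{j\le N_0}\mathcal L_z(y_j)$ over $z\in[K]^n$. The *barycenter* minimizes $\sum_{j\le N_0}\mathrm{Mis}(z,y_j)$. A third choice is spectral.

---
**Algorithm 1** Spectral initialization

1. Set $A_{il}=N_0^{-1}\sum_{j\le N_0}1\{y_{ji}=y_{jl}\}-1/K$ for $i\ne l$, and $A_{ii}=0$.
2. Let $\hat M$ be the best rank-$K$ approximation of $A$.
3. Obtain $\tilde z$ from a constant-factor $K$-means solution on the rows of $\hat M$.
4. Set $\tilde\theta^2=\operatorname{tr}\hat M/(n-n/K)$, clipped to $[0,1]$.

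---

**Theorem 1 (Consistency).** *Let $d=n\,\mathrm{Mis}(\tilde z,z^*)$, and put*
$$\omega=\min\{\log n,\ NJ_0/\log K\},\qquad d_*=\lfloor m/(K^4\omega)\rfloor .$$

*(a) Under (A), in the weak case, the MLE eventually satisfies $\mathbb P(d>d_*)\le e^{-NJ}$.*

*(b) Under (B), both the MLE and the barycenter eventually satisfy $\mathbb P(d>m/40)\le e^{-NI}$.*

*(c) Under (C), Algorithm 1 satisfies $K^4d/m\to0$ and $R^3(\tilde\theta/\theta-1)\to0$ in probability.*

### 2.3 LITERATURE COMPARISON

With equal $s_a$, model (3) is Gaussian planted matching. Its threshold $s=2\log K$ for almost exact recovery is known; see [11, Remark 1] and [12]. Below the threshold, the posterior mean is asymptotically uninformative [13]. We need the size of the overlap even when it tends to zero, so we prove Proposition 1 directly. The proof integrates the I-MMSE identity and uses monotonicity, a standard argument that is applied to graph matching in [16].

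Initialization followed by refinement is the scheme of [1, 5, 14]. Reducing a minimax bound to tests of single labels follows [15]. Algorithm 1 is a variant of the spectral method of [1], with the diagonal deleted as in [6, 7], and its rounding analysis is that of [17]. The new steps are the refinement by soft alignment, the lower bound that matches it, and Theorem 1(a).

## 3 OPTIMAL RATE

### 3.1 UNSUPERVISED ORACLE

The oracle of [1] knows the permutations. Consider instead an oracle that knows every true label except that of object $i$. From the other objects it computes the posterior mean $\nu^i$ of $P_\pi$. If $z_i^*=a$, then the conditional law of $y_i$ is $q\mathbf 1+\theta\nu^i_a$. So labels $a$ and $b$ can be distinguished only to the extent that rows $a$ and $b$ of $\nu^i$ differ, which is what (4) measures.

The resulting bound already holds on the small ball
$$\mathcal B=\{z:\ n\,\mathrm{Mis}(z,z^*)\le d_*\}.$$

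**Proposition 2.** *Under (A), every estimator satisfies*
$$\max_{z\in\mathcal B}\mathbb E_z\mathrm{Mis}(\hat z,z)\ge e^{-(1+o(1))NJ}.$$
*If also $\limsup NJ/\log n<1$, then $\min_{z\in\mathcal B}\mathbb P_z(\mathrm{Mis}(\hat z,z)=0)\to0$.*

### 3.2 LOCAL REFINEMENT

Algorithm 2 imitates this oracle, with $\tilde z$ standing in for the other labels.

---
**Algorithm 2** Refinement by soft alignment

**Input:** $\tilde z$, a number $\tilde\theta\in[0,1]$, and the inputs $y_j$ with $j>N_0$. For each object $i$:

1. For each $j>N_0$, form the table $F^{ij}_{ac}=\#\{l\ne i:\tilde z_l=a,\ y_{jl}=c\}$.
2. If $\tilde\theta\le n^{-1/4}$, set $\tilde\nu^{ij}=\mathcal M(K\tilde\theta F^{ij})$ (*soft case*). Otherwise set $\tilde\nu^{ij}=P_\pi$ for a $\pi$ maximizing $\langle P_\pi,F^{ij}\rangle$ (*hard case*).
3. Let $\hat z_i$ maximize $\sum_{j>N_0}\big(\tilde\nu^{ij}_a(y_{ji})-\tfrac{\tilde\theta}{2}\|\tilde\nu_a^{ij}\|^2\big)$ over $a\in[K]$.

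---

**Proposition 3.** *Let $\tilde z$ and $\tilde\theta$ be deterministic, and let $d=n\,\mathrm{Mis}(\tilde z,z^*)$. Assume one of the following:*

*(i) the sequence is weak, $K^4d/m\to0$, and $R^3(\tilde\theta/\theta-1)\to0$;*

*(ii) the sequence is strong, $d\le m/40$, and either $\tilde\theta/\theta\to1$ or $\tilde\theta=1$.*

*Then $\mathbb E\,\mathrm{Mis}(\hat z,z^*)\le Ke^{-(1-o(1))(N-N_0)J}$.*

The hard case only requires solving assignment problems. In the soft case, the entries of $\mathcal M$ are ratios of permanents and can be computed in $2^K\mathrm{poly}(K)$ operations. They may also be approximated. For $K=n^{o(1)}$, the soft case is proved by a Chernoff bound with parameter $o(1)$, so an error of at most 1 in each score of step 3 costs only a constant factor. The approximation scheme for nonnegative permanents [18] therefore gives a randomized implementation in time polynomial in $n$, $N$ and $K$.

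### 3.3 THE EXACT RATE WITHOUT SUPERVISION

**Theorem 2.** *Under (A),*
$$\inf_{\hat z}\max_{z\in\mathcal B}\mathbb E_z\mathrm{Mis}(\hat z,z)=e^{-(1+o(1))NJ}.\tag{5}$$
*Algorithm 2, started from the MLE with $\tilde\theta=\theta$, has risk at most $e^{-(1-\varepsilon-o(1))NJ}$ on $\mathcal B$, and it attains (5) when $\varepsilon\to0$ slowly enough.*

*Exact recovery on $\mathcal B$ with probability tending to one is possible if $\liminf NJ/\log n>1$, and impossible if $\limsup NJ/\log n<1$.*

The algorithm is not given $z^*$ or $\mathcal B$. Combining Theorem 2 with Proposition 1(c) shows when supervision matters.

**Corollary 1.** *Suppose that the clusters have equal sizes, $K=n^{o(1)}$, $N\to\infty$ and $NJ/\log^2K\to\infty$. The risk in (5) is $e^{-(1+o(1))NI}$ if and only if*
$$\sqrt{4nI/K}-\sqrt{2\log K}\to\infty .$$
*If $K\to\infty$ and this difference tends to $x\in\mathbb R$, then the risk is $e^{-(\Phi(x)+o(1))NI}$.*

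The next two procedures do not use $p$.

**Theorem 3.** *Let $\varepsilon\to0$ slowly enough.*

*(a) Under (B), Algorithm 2 started from the barycenter with $\tilde\theta=1$ satisfies $\mathbb E\,\mathrm{Mis}(\hat z,z^*)\le e^{-(1-o(1))NI}$.*

*(b) Under (C), Algorithm 1 followed by Algorithm 2 satisfies $\mathrm{Mis}(\hat z,z^*)\le e^{-(1-o(1))NJ}$ with probability tending to one.*

Part (a) does not require $K=n^{o(1)}$. The term $\log R$ in (B) is used only to construct $\tilde z$. Given an independent initial estimate with at most $m/40$ errors, Proposition 3 needs only $NI/\log K\to\infty$, as in (2). Unlike [1], we split the sample, and so we assume $N\to\infty$.

## 4 EXAMPLES

**Bounded $R$.** Let $\theta\to0$. The initializer of [1] has error bound of order $\theta^{-4}(N^{-1}+n^{-1})$, and their refinement needs error $o(\theta^2)$. Together, these give the supervised rate when $(n\wedge N)\theta^6\to\infty$. Theorem 3(b) gives it when $(n\wedge N)\theta^2\to\infty$. If instead $n\theta^2$ is bounded and $Nn\theta^4\to\infty$, the same algorithm is still optimal, with a strictly smaller exponent.

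**Two clusters.** For $K=2$, formula (4) becomes
$$J=I\;\mathbb E\tanh^2\!\big(2nI+\sqrt{2nI}\,\zeta\big),\qquad \zeta\sim\mathcal N(0,1).$$
When $n\theta^2\to0$, this gives $J\sim n\theta^4/2$, while $I\sim\theta^2/2$.

**Many equal clusters.** Let $K\to\infty$, $K=n^{o(1)}$ and $n\theta^2=\alpha\log K$ for a fixed $\alpha>0$. Then $s=\alpha\log K+o(1)$, and Proposition 1 gives the following.

| Range of $\alpha$ | $J/I$ |
|---|---|
| $0<\alpha\le2/3$ | $\asymp K^{\alpha-1}$ |
| $2/3<\alpha<2$ | $\asymp K^{-(2-\alpha)^2/(8\alpha)}/\sqrt{\log K}$ |
| $\alpha=2$ | $\to1/2$ |
| $\alpha>2$ | $\to1$ |

Condition (2) would require $n\theta^2\gg K$, so it covers none of these rows.

## 5 CONCLUSION AND DISCUSSION

Unknown cluster names multiply the supervised exponent by the overlap in (4), and one round of soft alignment attains the resulting rate. Two questions remain open.

**Computation with many clusters.** We have no efficient way to compute the MLE or the barycenter, and (C) is more demanding than (A) when $R$ grows. We have not optimized the power $R^{10}$, and we do not know whether some polynomial loss is unavoidable.

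**Polynomially many clusters.** If $R\ge n^c$ for a fixed $c>0$, our results cover only strong sequences. The Gaussian approximation behind (4) is not established there.

# Supplementary material

Inequalities along a sequence are asserted for all sufficiently late terms. In the weak case, implicit constants may depend on the bound on $s/\log K$.

We first record some elementary facts. Put $\bar I=1-e^{-I}=q(\sqrt\lambda-1)^2$, so that $\theta^2/4\le\bar I\le I$. Since $q=1/(\lambda+K-1)$ and $e^{-I}=2q\sqrt\lambda+(K-2)q\le K/\sqrt\lambda$,
$$\lambda\le K^2e^{2I}.\tag{6}$$
In the weak case $I\le n^{-1+o(1)}$. Hence (1) and Proposition 1 give
$$K\theta\le n^{-1/2+o(1)},\qquad 4I=K\theta^2(1+O(K\theta)),\qquad s/K\lesssim\rho_K(s)\le\rho_{ab}\lesssim Rs.\tag{7}$$
Finally, the number of fixed points of a uniform permutation satisfies
$$\mathbb E\,x^{\mathrm{fix}(\pi)}=\sum_{k=0}^K\frac{(x-1)^k}{k!}\le e^{x-1}\qquad(x\ge1).\tag{8}$$

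## A INCONSISTENCY WHEN $NJ=o(\log^2K)$

**Proposition 4.** *Let $K\to\infty$ and $K=n^{o(1)}$. Let $z^*$ be uniform among label vectors with equal cluster sizes, and choose $p$ so that $s=\frac12\log K$. If $NJ=o(\log^2K)$, then every estimator has $\mathbb P(\mathrm{Mis}(\hat z,z^*)\le1/2)\to0$.*

*Proof.* Here $I=K\log K/(8n)$ and $v(s)\ge K^{-1/2}/2$. So the hypothesis gives $N\sqrt K=o(n\log K)$.

Let $\mathcal U$ be the uniform law on $[K]^n$. By (7), $\sigma:=mK\theta^2=s+o(1)$. By (8),
$$1+\chi^2(\mathcal L_z\|\mathcal U)=\mathbb E_\pi\prod_i\big(1-\theta^2+K\theta^21\{\pi(z_i)=z_i\}\big)\le\mathbb Ee^{\sigma\,\mathrm{fix}(\pi)}\le\exp(e^\sigma).$$
The mutual information between $z^*$ and the data is thus at most $Ne^\sigma=o(n\log K)$. The prior is uniform on at least $K^n/(n+1)^K$ points, and a $\mathrm{Mis}$-ball of radius $1/2$ contains at most $K!\,2^nK^{n/2}$ points. Fano's inequality gives the claim. ∎

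## B THE GAUSSIAN MATCHING PROBLEM

This section proves Proposition 1. Decreasing $s_k$ amounts to adding noise to row $k$ and rescaling it. Monotonicity therefore follows from the conditional Jensen inequality. Since the columns of $\nu$ sum to one,
$$\mathbb E\|\nu-\mathbf 1\mathbf 1^T/K\|^2=K^{-1}\sum_{a\ne b}\rho_{ab}.\tag{9}$$

From now on let every $s_a$ equal $s$. Put $\mu=\sqrt s$, $L=\log K$ and $X=\Theta/\mu=\mu P_\pi+W$, and define
$$h(x)=\min\{1,K^{-1}e^{\mu x-s/2}\}.\tag{10}$$
For a standard normal $\zeta$, integration gives $v=\mathbb Eh(\mu+\zeta)=\mathbb E\min\{1,e^{\mu(\zeta-\gamma)}\}$. As $e^{\mu x-s/2}$ is the likelihood ratio of $\mathcal N(\mu,1)$ to $\mathcal N(0,1)$,
$$1/(2K)\le v\le1,\qquad \mathbb Eh(\zeta)\le1/K,\qquad \mathbb Eh(\zeta)^2\le v/K.\tag{11}$$
Using $K^{-1}e^s\varphi(\mu-\gamma)=\varphi(\gamma)$, we find $v'(s)=K^{-1}e^s\bar\Phi(\mu-\gamma)-\varphi(\gamma)/(2\mu)$. Hence
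$$v'\le v,\qquad\text{and}\qquad v'\le\varphi(\gamma)/(\mu-\gamma)\ \text{ if }\mu>\gamma.\tag{12}$$

**Lower bounds.** For any function $g$, applied entrywise, Cauchy–Schwarz gives
$$2\rho_K(s)\ge\frac{\big(\mathbb E\langle e_{\pi(1)}-e_{\pi(2)},\,g(X_1)-g(X_2)\rangle\big)^2}{\mathbb E\|g(X_1)-g(X_2)\|^2}.$$
The choice $g(x)=x$ gives $\rho_K\ge s/(s+K)$. By (11), the choice $g=h$ gives $\rho_K\ge(v-1/K)_+^2/(2v)$. Using the first when $v\le2/K$ and the second otherwise, we get $\rho_K\gtrsim(1\wedge s)v$. In the setting of (c) with $x$ finite, the indicator of $(\sqrt{2L},\infty)$ gives $\liminf\rho_K\ge\Phi(x)$, because $K\bar\Phi(\sqrt{2L})\to0$.

**Two integral bounds.** For a bounded random vector $U$, the I-MMSE identity [19] states that the Kullback–Leibler divergence of the law of $\sqrt sU+W$ from that of $W$ equals
$$\tfrac12\int_0^s\mathbb E\big\|\mathbb E[U\mid\sqrt tU+W]\big\|^2dt .$$
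Take $U=P_\pi-\mathbf 1\mathbf 1^T/K$. The divergence is at most $\log(1+\chi^2)=\log\mathbb Ee^{s(\mathrm{fix}(\pi)-1)}$. By (8) and (9),
$$\frac{K-1}2\int_0^s\rho_K\le e^s-1-s.\tag{13}$$

Next take $U=P_\pi$, for which the integrand is $1+(K-1)\rho_K\ge K\rho_K$. With $\ell_{ac}=e^{\mu X_{ac}-s/2}$, the likelihood ratio is $K!^{-1}\sum_{\pi'}\prod_a\ell_{a\pi'(a)}$. By symmetry, assume that $\pi$ is the identity. The off-diagonal $\ell_{ac}$ have mean one, and $(K-k)!/K!\le(e/K)^k$. So the conditional mean of the likelihood ratio, given the diagonal, is at most
$$\sum_{S\subseteq[K]}\frac{(K-|S|)!}{K!}\prod_{a\in S}\ell_{aa}\le\prod_a(1+e\ell_{aa}/K).$$
Jensen's inequality now gives
$$\int_0^s\rho_K\le2f(s),\qquad f(s):=\mathbb E\log\big(1+e^{1+\mu(\zeta-\gamma)}\big).\tag{14}$$

**Upper bound in (b).** For $s\le1$, monotonicity and (13) at $2s$ give $\rho_K(s)\lesssim s/K\lesssim sv$. For $s>1$ and $\gamma\le4$, we have $v\ge\bar\Phi(4)$, and there is nothing to prove.

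Suppose that $s>1$ and $\gamma>4$. We use $\log(1+ex)\le e(1\wedge x)+(\log x)_+$ and Mills' inequality $\varphi(\gamma)\le(\gamma+1/\gamma)\bar\Phi(\gamma)$. They give $f\le(e+\mu/\gamma)v$ wherever $\gamma>0$.

Put $u=1\vee(\mu/\gamma)\le s$. As a function of $s$, $\gamma$ is convex with derivative $-(\gamma+\mu)/(2s)$. It therefore stays between $\gamma(s)/4$ and $\gamma(s)$ on $[s,s+u]$. It follows that $f(s+u)\lesssim u\,v(s+u)$.

We also have $v(s+u)\lesssim v(s)$. If $\mu\le2\gamma$, this follows from $u\le2$ and $v'\le v$. Otherwise, (12) and Mills' inequality give $v'\le4v/u$ on $[s,s+u]$. By monotonicity and (14),
$$\rho_K(s)\le2f(s+u)/u\lesssim v(s).$$
The last claim of (b) follows from the two-sided estimate, $v'\le v$, and monotonicity of $\rho_K$.

**Upper bound in (c).** Let $K\to\infty$ and write $\rho^x=\rho_K((\sqrt{2L}+x)^2)$. For fixed $x_1$,
$$f\big((\sqrt{2L}+x_1)^2\big)/\sqrt{2L}\to\mathbb E(\zeta+x_1)_+=\int_{-\infty}^{x_1}\Phi .$$
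For $x_0<x<x_1$, a change of variables in (14) thus gives $\limsup\int_{x_0}^{x_1}\rho^t\,dt\le\int_{-\infty}^{x_1}\Phi$. Apply the lower bound and Fatou's lemma on $[x_0,x]$, and monotonicity on $[x,x_1]$:
$$(x_1-x)\limsup\rho^x\le\int_x^{x_1}\Phi+\int_{-\infty}^{x_0}\Phi .$$
Let $x_0\to-\infty$ and then $x_1\downarrow x$ to obtain $\rho^x\to\Phi(x)$. Monotonicity extends this to convergent sequences of $x$, including infinite limits. For bounded $K$, part (a) shows that $\rho_K(s)\to1$ exactly when $s\to\infty$, since $\rho_K(s)<1$ for finite $s$. Passing to subsequences proves the last claim. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 TWO LEMMAS FOR THE WEAK CASE

For $T\subseteq[n]$, let $w_T$ be the vector of true label frequencies on $T$. With an independent standard normal $\zeta_T$, put
$$G_T=\sqrt{K/|T|}\sum_{i\in T}(e_{y_i'}-q\mathbf 1)+\zeta_T\mathbf 1/\sqrt K .$$

**Lemma 1.** *In the weak case, for any true label vector and any $T$ with $|T|\ge\sqrt n$, there is a coupling with a standard Gaussian vector $W_T$ such that*
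$$\mathbb E\big\|G_T-\theta\sqrt{K|T|}\,w_T-W_T\big\|^2\le n^{-1/2+o(1)}.$$
*The couplings for disjoint sets can be taken independent.*

*Proof.* Let $z$ be the truth. Write $e_{y_i'}=e_{U_i}+B_i(e_{z_i}-e_{U_i})$, with $U_i$ uniform and $B_i$ Bernoulli$(\theta)$. The mean of $G_T$ is $\theta\sqrt{K|T|}w_T$. After centering, the terms containing $B_i$ contribute mean square at most $2K\theta$.

For the remaining terms we use [20, Theorem 1.1]. It states that the normalized sum of $r$ i.i.d. centered vectors in $\mathbb R^K$, each of norm at most $b$, is within $\mathcal W_2$ distance $5\sqrt K\,b(1+\log r)/\sqrt r$ of the Gaussian with the same covariance. Apply it to $\sqrt K(e_{U_i}-\mathbf 1/K)$, with $b=\sqrt K$. The covariance is $\mathrm{Id}-\mathbf 1\mathbf 1^T/K$, and $\zeta_T$ supplies the missing direction. Now use (7). ∎

**Lemma 2.** *In the weak case, an input can be coupled with the matrix $\nu$ of (3) so that the following holds. Let $\tilde F_{ac}=\#\{l\notin S:\tilde z_l=a,\ y_l=c\}$, where $S$ and $\tilde z$ are deterministic and $|S|+H(\tilde z,z^*)\le d$. Let $\beta=(1+\kappa)K\theta$. If $K^4d/m\to0$ and $R^3\kappa\to0$, then*
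$$\mathbb E\|\mathcal M(\beta\tilde F)-\nu\|^2=o(s/K).$$

*Proof.* By equivariance, take $\pi$ to be the identity. The map $\mathcal M$ is unchanged when a constant is added to a row. It is also $K$-Lipschitz, since its Jacobian is the covariance of a random vector of norm $\sqrt K$.

Put $\sigma_a=n_aK\theta^2=s_a(1+O(K\theta))$. Up to row constants, $K\theta F$ equals the matrix $\Theta^*$ with rows $\sqrt{\sigma_a}\,G_{\mathcal C_a}$. Build $\Theta$ from the vectors $W_{\mathcal C_a}$ of Lemma 1. Since $\sum_as_a=Rs$,
$$\mathbb E\|\Theta^*-\Theta\|^2\le s\,n^{-1/2+o(1)},\qquad \mathbb E\|\Theta\|^2\le R^2s^2+KRs\lesssim R^3s .$$
Up to row constants, $\tilde F-F$ is a sum of at most $d$ independent matrices $u_l(e_{y_l}-q\mathbf 1)^T$, where $u_l$ is deterministic and $\|u_l\|^2\le2$. After multiplication by $\beta$, its mean square is at most $2\beta^2(d+d^2\theta^2)\lesssim Ksd/m$. Altogether,
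$$\mathbb E\|\mathcal M(\beta\tilde F)-\nu\|^2\lesssim K^2s\big(R^3\kappa^2+Kd/m+n^{-1/2+o(1)}\big)=o(s/K).\qquad∎$$

By (7), this error is $o(\rho_{ab})$ for every pair $a\ne b$. The lemma applies to $\beta=\log\lambda=K\theta(1+O(K\theta))$, so it covers exact posterior means.

### C.2 PROOF OF THEOREM 1

Define the Bhattacharyya distance $D(z,z')=-\log\sum_y\sqrt{\mathcal L_z(y)\mathcal L_{z'}(y)}$. By Markov's inequality, the likelihood of $z$ is at least that of $z^*$ with probability at most $e^{-N_0D(z^*,z)}$. Up to renaming, at most $(enK/d)^d$ vectors $z$ satisfy $n\,\mathrm{Mis}(z,z^*)=d$.

**Part (a).** Let $D_T$ be the Bhattacharyya distance between the two laws of the partition that an input induces on $T$. This partition is a function of $(y_i')_{i\in T}$, so disjoint sets give independent partitions. By data processing,
$$D\ge\sum_TD_T\quad\text{for every disjoint family of sets }T.\tag{15}$$
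Let $g$ be a statistic of this partition and of independent noise. With $\mathbb E$ and $\mathbb E'$ the two expectations, Cauchy–Schwarz gives
$$D_T\ge\frac{(\mathbb Eg-\mathbb E'g)^2}{4(\mathbb Eg^2+\mathbb E'g^2)}.\tag{16}$$
The statistics below are symmetric in the $K$ labels, so we may evaluate them on $y'$.

The *impurity* $\mathrm{imp}(T)$ of a label vector on $T$ is the number of objects of $T$ outside its largest class. The number of ordered pairs in $T$ with different labels lies between $|T|\,\mathrm{imp}(T)$ and $2|T|\,\mathrm{imp}(T)$. Put
$$r=m\wedge\Big\lfloor\frac{2\log K}{K\theta^2}\Big\rfloor=n^{1-o(1)},\qquad \sigma=rK\theta^2\le2\log K,\qquad \delta_*=\frac{d_*}{48n}=n^{-o(1)} .$$

**Lemma 3.** *Let $|T|=r$. Suppose that one of $z,z'$ is constant on $T$, and the other has impurity $\delta r$ with $\delta\ge\delta_*$. Then $D_T\gtrsim\delta rJ_0/\log K$.*

*Proof.* Call the two hypotheses pure and impure, and write $v=v(\sigma)$. It suffices to prove
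$$D_T\gtrsim\delta(1\wedge\sigma)^2v.\tag{17}$$
Indeed, $(1\wedge\sigma)/r\gtrsim I/\log K$. Also $(1\wedge\sigma)v\gtrsim\rho_K(s)$. For $r=m$ this follows from (7) and Proposition 1(b). For $r<m$ it holds because $\sigma=2\log K-o(1)$, so that $v\gtrsim1$.

Fix a constant $\sigma_0\ge1$ such that $2xe^{-x/8}\le1/8$ for all $x\ge\sigma_0$.

*Step 1: the case $\sigma\le\sigma_0$.* Assign each class of the impure vector to one of two sides at random. This shows that there is a split $T=T_1\cup T_2$ which cuts no class and has $|T_1||T_2|\ge\delta r^2/4$. Let $U_k=\sum_{i\in T_k}(e_{y_i'}-\mathbf 1/K)$ and $g=\langle U_1,U_2\rangle$.

The two means of $g$ differ by $|T_1||T_2|\theta^2$. Under either hypothesis, $\|\mathbb EU_kU_k^T\|_{\rm op}\le|T_k|(2+\sigma)/K$. Hence $\mathbb Eg^2\le|T_1||T_2|(2+\sigma)^2/K$. By (16), $D_T\gtrsim\delta\sigma^2/K$. This gives (17), since $v\le e^{\sigma_0}/K$.

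*Step 2: Gaussian estimates for $\sigma>\sigma_0$.* Define $\mu$, $\gamma$ and $h$ as in Appendix B, with $\sigma$ in place of $s$. Note that $\gamma\ge0$. The functions
$$\psi(w)=\mathbb Eh(\mu w+\zeta),\qquad \psi_2(w)=\mathbb Eh(\mu w+\zeta)^2$$
are increasing, and satisfy $\psi(1)=v$, $\psi'\le\sigma\psi$ and $\psi_2'\le2\sigma\psi$.

The function $\Psi(x)=\mathbb E\min\{1,e^{\mu(\zeta-x)}\}$ is a convolution of log-concave functions, so it is log-concave. Therefore
$$\frac{\psi(1/2)}v=\frac{\Psi(\gamma+\mu/2)}{\Psi(\gamma)}\le\frac{\Psi(\mu/2)}{\Psi(0)}\le2\,\mathbb Ee^{\mu(\zeta-\mu/2)/2}=2e^{-\sigma/8}\le\frac1{8\sigma}.$$
It follows that for $0\le w\le1/2$,
$$\psi(w)\le v/8,\qquad \psi(w)-\psi(0)\le wv/8,\qquad \psi_2(w)-\psi_2(0)\le wv/4.\tag{18}$$
A probability vector $w$ has at most one coordinate above $1/2$. So (11) and (18) give $\mathbb E\|h(\mu w+W)\|^2\le3v$.

*Step 3: two tests.* We first replace every vector $G$ by its Gaussian approximation from Lemma 1. Let $w$ be the impure frequency vector, with largest coordinate $w_1=1-\delta$.

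If $\psi(w_1)\le v/2$, take $g=\sum_c\big(h(G_{T,c})-\psi(0)\big)$. By (18), its mean is at least $7v/8$ under the pure hypothesis, and lies in $[0,5v/8]$ under the impure one. Both second moments are at most $4v$. So the right side of (16) is $\gtrsim v$.

If $\psi(w_1)>v/2$, then $\delta<1/2$. Let $T_1$ be the largest impure class and $T_2=T\setminus T_1$. Put
$$X=\sqrt{1-\delta}\,G_{T_1}+\sqrt\delta\,G_{T_2},\qquad Y=\sqrt\delta\,G_{T_1}-\sqrt{1-\delta}\,G_{T_2},\qquad g=\langle h(X),Y\rangle .$$
Then $X$ and $Y$ are independent with identity covariance. Their means are $\mu w_T$ and $\mu\sqrt{\delta(1-\delta)}(w_{T_1}-w_{T_2})$. The mean of $g$ is zero under the pure hypothesis, and at least $\sqrt{\sigma\delta/2}\,(v/2-v/8)$ under the impure one. Both second moments are at most $3v(1+2\sigma\delta)$. So the right side of (16) is $\gtrsim v\sigma\delta/(1+\sigma\delta)\gtrsim\delta v$.

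*Step 4: return to the RPM.* All the sets used have size at least $\delta_*r\ge\sqrt n$, so Lemma 1 applies. The function $h$ is $\mu$-Lipschitz with values in $[0,1]$. The coupling error $\mathcal E$ in $h(X)$ therefore satisfies $\mathbb E\|\mathcal E\|^4\le K\,\mathbb E\|\mathcal E\|^2\le n^{-1/2+o(1)}$, and likewise for $h(G_T)$. By Hölder's inequality, each statistic $g$ differs from its Gaussian version by at most $n^{-1/8+o(1)}$ in $L^2$. The gaps and moment bounds in Step 3 are at least $n^{-o(1)}$, so they hold in the RPM up to factors $1+o(1)$. This proves (17). ∎

Now let $n\,\mathrm{Mis}(z,z^*)=d>d_*$. In each $\mathcal C_a$, choose a largest subset on which $z$ is constant. Call it a *core* if it has at least $n_a/2$ elements. Let $V_c$ be the union of the cores on which $z$ equals $c$. Match each $c$ having $V_c\neq\emptyset$ to the cluster of its largest core, and extend this to a permutation. Counting its errors gives
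$$d\le2\sum_a\mathrm{imp}_z(\mathcal C_a)+\sum_c\mathrm{imp}_{z^*}(V_c).$$
A set $V_c$ with positive impurity contains two cores, so it has at least $m$ elements. Hence there is a disjoint family of sets of size at least $m$, with total impurity at least $d/3$, on each of which one of $z,z^*$ is constant.

From each such set $T$, draw $\lfloor|T|/r\rfloor\ge|T|/(2r)$ disjoint random blocks of size $r$. By counting pairs, each block has expected impurity at least $r\,\mathrm{imp}(T)/(4|T|)$. So some choice of blocks has total impurity at least $d/24$. Discarding the blocks with impurity below $\delta_*r$ loses at most $\delta_*n\le d/48$. Lemma 3 and (15) now give
$$D(z^*,z)\gtrsim dJ_0/\log K .$$
By (A), $\log(enK/d_*)=O(\log R+\log\omega)=o(NJ_0/\log K)$. The union bound therefore shows that the MLE makes more than $d_*$ errors with probability at most $\exp(-cN_0d_*J_0/\log K)$. This is at most $e^{-NJ}$, because $d_*=n^{1-o(1)}$ and $J/J_0\lesssim KR$ by (7).

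**Part (b).** Rename the labels of $z$ so that $H(z^*,z)=n\,\mathrm{Mis}(z,z^*)=d>m/40$. If $\pi$ moves $k$ labels, then
$$H(z^*,\pi z)\ge\max(d,km-d)\ge d/2+km/4 .$$
Consequently,
$$Q:=\sum_\pi e^{-IH(z^*,\pi z)}\le e^{-dI/2}\Big(1+\sum_{k\ge2}(Ke^{-mI/4})^k\Big)\le e^{-dI/4}.$$
Subadditivity of the square root gives $e^{-D(z^*,z)}\le Q$. For the barycenter,
$$\mathbb E\,\lambda^{n(\mathrm{Mis}(z^*,y)-\mathrm{Mis}(z,y))/2}\le\sum_\pi\mathbb E\,\lambda^{(H(y',z^*)-H(y',\pi z))/2}=Q .$$
Under either criterion, then, $z$ does at least as well as $z^*$ with probability at most $Q^{N_0}$. By (B),
$$\sum_{d>m/40}(40eRK)^de^{-N_0dI/4}\le2e^{-N_0mI/320}\le e^{-NI}.$$

**Part (c).** Let $u^c_i=1\{z_i^*=c\}-1/K$ and $M=\theta^2\sum_cu^c(u^c)^T$. Then $M_{il}=\theta^2(1\{z_i^*=z_l^*\}-1/K)$. Write $1\{y'_{ji}=c\}-1/K=\theta u_i^c+\xi^c_{ji}$. For fixed $c$, the $\xi^c_{ji}$ are independent, centered and bounded by one. The matrix $A$ is the off-diagonal part of
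$$N_0^{-1}\sum_{j,c}(\theta u^c+\xi^c_j)(\theta u^c+\xi_j^c)^T .$$
For a unit vector $x$, the Hanson–Wright inequality [21] gives
$$\mathbb P\Big(\Big|\sum_j\sum_{i\ne l}x_ix_l\xi^c_{ji}\xi^c_{jl}\Big|>t\Big)\le2e^{-c_0\min(t^2/N_0,\,t)}$$
with a universal $c_0>0$. Take a union bound over the $K$ labels and a $1/4$-net of size $9^n$. The quadratic terms then contribute $O_P(K\sqrt{n/N_0}+Kn/N_0)$ in operator norm. The cross terms contribute $O_P(Kn\theta/\sqrt{N_0})$, since $\|u^c\|^2\le n$ and $\mathbb E\|N_0^{-1}\sum_j\xi_j^c\|^2\le n/N_0$. With $\Omega=N_0\theta^2(1\wedge n\theta^2)$, we obtain
$$\Lambda:=\frac{\|A-M\|_{\rm op}}{n\theta^2}=O_P\big(K\Omega^{-1/2}+n^{-1}\big).$$

The matrix $\hat M-M$ has rank at most $2K$ and operator norm at most $2n\theta^2\Lambda$. Taking its trace gives $|\tilde\theta/\theta-1|\lesssim K\Lambda=o_P(R^{-3})$.

Replace each row of $\hat M$ by its $K$-means center. The resulting matrix is within squared distance $O(Kn^2\theta^4\Lambda^2)$ of $M$. Distinct rows of $M$ are at least $\theta^2\sqrt{2m}$ apart. Hence only $O(KR^2\Lambda^2m)=o_P(m/K^4)$ rows are displaced by half this distance or more. With high probability, every true cluster contains some of the remaining rows, and remaining rows from different clusters have different centers. As there are only $K$ centers, all remaining rows are clustered correctly. ∎

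### C.3 PROOF OF PROPOSITION 2

Let $(a,b)$ attain the minimum in (4), and choose $S\subset\mathcal C_a$ with $|S|=d_*$. Let $\mathcal Q\subset\mathcal B$ consist of the vectors that agree with $z^*$ off $S$ and take values in $\{a,b\}$ on $S$. Since $d_*<m/2$, we have $n\,\mathrm{Mis}=H$ on $\mathcal Q$.

For $z\in\mathcal Q$ and $i\in S$, let $z^{(i)}$ be $z$ with label $i$ flipped. Let $E_i$ be the event that $z^{(i)}$ has strictly larger likelihood than $z$. In the strong case, we reveal the permutations to the estimator and use the likelihood given them.

**Lemma 4.** *Fix $\eta\in(0,1)$. Uniformly over $z\in\mathcal Q$, under $\mathbb P_z$ there are a $\sigma$-field $\mathcal F$, an event $\mathcal G\in\mathcal F$ of probability $1-o(1)$, and events $E_i',E_i''$ with $E_i'\setminus E_i''\subseteq E_i$, such that:*

1. *given $\mathcal F$, the $E_i'$ are independent, and on $\mathcal G$ each has conditional probability at least $e^{-(1+\eta)NJ}$;*
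2. *$\mathbb P_z(E_i'')\le e^{-3NJ}$.*

We first deduce the proposition. Replacing $\hat z$ by a nearest point $\check z\in\mathcal Q$ at most doubles its loss. By the Neyman–Pearson lemma,
$$\mathbb P_z(\check z_i\ne z_i)+\mathbb P_{z^{(i)}}(\check z_i\ne z^{(i)}_i)\ge\mathbb P_z(E_i)\ge\tfrac12e^{-(1+\eta)NJ}.$$
So the average risk over $\mathcal Q$ is at least $d_*e^{-(1+\eta)NJ}/(8n)$. The first claim follows, since $\log(n/d_*)=o(NJ)$ and $\eta$ is arbitrary.

For the second claim, choose $\eta$ so small that $d_*e^{-(1+\eta)NJ}\to\infty$. This is possible because $d_*=n^{1-o(1)}$. With high probability, at least $\frac12d_*e^{-(1+\eta)NJ}$ of the $E_i'$ occur, by conditional Chebyshev, and at most $d_*e^{-2NJ}$ of the $E_i''$ occur, by Markov. Some $E_i$ then occurs, and maximum likelihood over $\mathcal Q$ fails. That rule maximizes the average probability of exact recovery, so the claim follows. ∎

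*Proof of Lemma 4.* By passing to subsequences, we may treat the two cases separately. Assume $z_i=a$; the argument for $z_i=b$ is symmetric.

*Strong case.* The $E_i$ are independent. Take $\mathcal F$ trivial, $E_i'=E_i$ and $E_i''=\emptyset$. Let $\xi_j=1\{y'_{ji}=b\}-1\{y'_{ji}=a\}$. Let $N'$ be the even number in $\{N-2,N-1\}$, and put $\Sigma=\sum_{j\le N'}\xi_j$. Tilting each $\xi_j$ by $e^I\lambda^{\xi_j/2}$ gives a symmetric law $\mathbb P^*$, with mass $q\sqrt\lambda e^I$ at each of $\pm1$. Then
$$\mathbb P(E_i)\ge q^2\,\mathbb P(\Sigma\ge0)\ge q^2e^{-NI}\,\mathbb E^*[\lambda^{-\Sigma/2};\Sigma\ge0].$$
By (6), $\log(1/q)=o(NI)$.

If $I>1$, the expectation is at least $\mathbb P^*(\Sigma=0)\ge1/(N'+1)$, because $\Sigma$ is the sum of two i.i.d. symmetric variables taking at most $N'+1$ values. If $I\le1$, use $q\sqrt\lambda\log^2\lambda\le4\bar I$. Symmetry and Jensen's inequality then bound the expectation below by $\frac12e^{-O(\sqrt{NI})}$. In both cases $\mathbb P(E_i)\ge e^{-(1+o(1))NI}$, and $I\sim J$.

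*Weak case.* For one input, let $\nu^S$ and $\nu^i$ be the posterior means of $P_\pi$ given the entries outside $S$ and outside $\{i\}$, respectively. Put $\Gamma=\|\nu^S_a-\nu^S_b\|$ and $\Gamma'=\|\nu^i-\nu^S\|$. The law of $\nu^S$ is the same under $z$ and $z^*$. Applying Lemma 2 with truth $z^*$, and then with truth $z$, gives
$$I\,\mathbb E\Gamma^2=(2+o(1))J,\qquad I\,\mathbb E\Gamma'^2=o(J).\tag{19}$$

For a probability vector $u$, write $[u]=q\mathbf 1+\theta u$. Its entries lie between $q$ and $\lambda q$, and $\lambda\to1$. So, uniformly in $u$ and $u'$,
$$\log\frac{[u]_c}{[u']_c}=(1+o(1))K\theta(u_c-u'_c),\qquad \mathrm{KL}([u]\,\|\,[u'])=(2+o(1))I\|u-u'\|^2.\tag{20}$$
Let $\ell^S=\log([\nu_b^S]/[\nu_a^S])$, entrywise, and define $\ell^i$ in the same way. The log-likelihood ratio of $z^{(i)}$ to $z$ is exactly $\sum_j\ell_j^i(y_{ji})$. Define
$$E_i'=\Big\{\sum_j\ell^S_j(y_{ji})>\eta NJ\Big\},\qquad E_i''=\Big\{\sum_j(\ell_j^i-\ell_j^S)(y_{ji})\le-\eta NJ\Big\}.$$
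Let $\mathcal F$ be generated by the permutations and the entries outside $S$. The $E_i'$ are conditionally independent given $\mathcal F$.

Given $\mathcal F$, the mean of $\ell^S(y_i)$ is
$$-\mathrm{KL}([\nu_a^S]\,\|\,[\nu_b^S])+\theta\langle e_{\pi(a)}-\nu_a^S,\ell^S\rangle=O(I\Gamma),$$
and its variance is $(4+o(1))I\Gamma^2$. The inner product has expectation zero. By (19) and (20), the conditional mean and variance have expectations $-(4+o(1))J$ and $(8+o(1))J$, and second moments $O(IJ)$. By Chebyshev's inequality, their sums over $j$ are $-(4+o(1))NJ$ and $(8+o(1))NJ$ on an event $\mathcal G\in\mathcal F$ of probability $1-o(1)$. These sums depend on $i$ only through $z_i$, so one event serves all $i$.

We now use Kolmogorov's converse exponential inequality [22, Lemma 8.1]. Consider a sum of independent centered variables bounded by $b_0$, with total variance $V$. If $x^2/V\to\infty$ and $b_0x/V\to0$, then the sum exceeds $x>0$ with probability at least $e^{-(1+o(1))x^2/(2V)}$. Here $b_0=O(K\theta)\to0$. On $\mathcal G$, we get
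$$\mathbb P(E_i'\mid\mathcal F)\ge e^{-(1+o(1))(4+\eta)^2NJ/16}\ge e^{-(1+\eta)NJ}.$$

Finally, let $\Xi=(\ell^i-\ell^S)(y_i)$. Given the other entries, $y_i$ has law $[\nu_a^i]$. The conditional mean of $\Xi$ is therefore
$$\mathrm{KL}([\nu_b^i]\,\|\,[\nu_b^S])-\mathrm{KL}([\nu_a^i]\,\|\,[\nu_a^S])+\theta\Big\langle\nu_a^i-\nu_b^i,\ \log\frac{[\nu_b^i]}{[\nu_b^S]}\Big\rangle=O\big(I(\Gamma'^2+\Gamma\Gamma')\big),$$
and its conditional second moment is $O(I\Gamma'^2)$. By (19), both $\mathbb E\Xi$ and $\mathbb E\Xi^2$ are $o(J)$. Since $|\Xi|=o(1)$, it follows that $\mathbb Ee^{-4\Xi/\eta}\le1+o(J)$. Markov's inequality gives $\mathbb P(E_i'')\le e^{-(4-o(1))NJ}$. ∎

### C.4 PROOF OF PROPOSITION 3

Rename the labels of $\tilde z$ so that $H(\tilde z,z^*)=d$. Fix $i$, let $a=z_i^*$, and let $b\ne a$. For one input, put
$$V=\tilde\nu_b(y_i)-\tilde\nu_a(y_i)+\tfrac{\tilde\theta}2\big(\|\tilde\nu_a\|^2-\|\tilde\nu_b\|^2\big).$$
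If $\hat z_i=b$, then a sum of $N-N_0$ independent copies of $V$ is nonnegative. By the Chernoff and union bounds, it suffices to find $t>0$ with
$$\mathbb Ee^{tV}\le e^{-(1-o(1))J},\tag{21}$$
uniformly in $i$ and $b$.

**Case (i).** By (7), the algorithm is in the soft case. Given the other entries, $y_i$ has law $q\mathbf 1+\theta\nu^i_a$, so
$$\mathbb EV=\tfrac\theta2\,\mathbb E\big(\|\nu_a^i-\tilde\nu_a\|^2-\|\nu_a^i-\tilde\nu_b\|^2\big)+\tfrac{\tilde\theta-\theta}2\,\mathbb E\big(\|\tilde\nu_a\|^2-\|\tilde\nu_b\|^2\big).$$
By Lemma 2, both $\nu^i$ and $\tilde\nu$ are within mean square $o(\rho_{ab})$ of $\nu$. The first term is thus $-(1+o(1))\theta\rho_{ab}$.

By (9) and (7), the expectation in the second term is at most $\mathbb E\|\tilde\nu-\mathbf 1\mathbf 1^T/K\|^2\lesssim KRs$ in absolute value. As $|\tilde\theta-\theta|=o(\theta/R^3)$, that term is $o(\theta\rho_{ab})$.

Every conditional probability of $y_i$ is $(1+o(1))/K$. The last term of $V$ is at most $\tilde\theta\|\tilde\nu_a-\tilde\nu_b\|$ in absolute value, and $\tilde\theta=o(K^{-1/2})$. Hence $\mathbb EV^2\le(2+o(1))\rho_{ab}/K$. Take $t=K\theta/2\to0$. Since $|V|\le2$,
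$$\mathbb Ee^{tV}\le1+t\,\mathbb EV+\tfrac{t^2}2e^{2t}\,\mathbb EV^2\le1-(1-o(1))\tfrac{K\theta^2}4\rho_{ab}.$$
With (7), this proves (21).

**Case (ii).** Condition on the permutation of the input. By symmetry, take it to be the identity. Put $t=\frac12\log\lambda$.

We begin with two moment bounds. Let $\xi=1\{y_l=c'\}-1\{y_l=c\}$ with $c\ne c'$. For $\tau\ge0$,
$$\mathbb Ee^{\tau\xi}=1-q(1-e^{-\tau})(\lambda-e^\tau)\ \text{ if }z_l^*=c,\qquad \mathbb Ee^{\tau\xi}\le1+q(e^\tau-1)(\lambda-e^{-\tau})\ \text{ always}.\tag{22}$$
At $\tau=t$, the first expression equals $e^{-I}$ and the second is at most $1+3\sqrt\lambda\,\bar I$.

Now set $\tau=t\wedge(1+I)$. We claim that the two expressions are at most $e^{-I/2}$ and $1+3e(e^I-1)\le e^{9I}$, respectively. For $\tau=t$, this follows from $\sqrt\lambda\le e^{1+I}$. For $\tau=1+I<t$, we have $q(\lambda-e^\tau)\ge\bar I$, so the first is at most $e^{-I}(1+\bar I/e)\le e^{-I/2}$. Also $\sqrt\lambda>e$ gives $q\lambda\le3\bar I$, so the second is at most $1+3\bar Ie^{1+I}$. This proves the claim.

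The matrix $\tilde\nu$ is an average of permutation matrices, with weights independent of $y_i$. Let $\Delta$ be the total weight off the identity, and let $x_\pi=\langle P_\pi-\mathrm{Id},F^{ij}\rangle$. In the soft case, $\tilde\theta\sim\theta\to0$, so $K\tilde\theta\ge K\theta/(2p)\ge t\ge\tau$. The weight of $\pi$ is then at most $\min(1,e^{K\tilde\theta x_\pi})\le e^{\tau x_\pi}$. In the hard case, it is at most $1\{x_\pi\ge0\}\le e^{\tau x_\pi}$.

If $\pi$ moves $k$ labels, then $x_\pi$ is a sum of independent variables of the form $\xi$. At least $km-d-1$ of them are of the first kind in (22), and at most $d$ are not. Since $d\le m/40$, we get $\mathbb Ee^{\tau x_\pi}\le e^{-kmI/4}$ for $m\ge40$. Thus
$$\mathbb E\Delta\le\sum_{k\ge2}(Ke^{-mI/4})^k\le2K^2e^{-mI/2}.$$

Jensen's inequality over the weights, together with (22) at $t$, gives
$$\mathbb E\big[e^{t(\tilde\nu_b(y_i)-\tilde\nu_a(y_i))}\mid F^{ij}\big]\le e^{-I}+4\sqrt\lambda\,\bar I\Delta .$$
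The last term of $V$ vanishes in the hard case. In the soft case it is at most $\tilde\theta\Delta$, because $\|\tilde\nu_a\|\le1$ and $\|\tilde\nu_b\|\ge1-\Delta$. There $\tilde\theta\le2\theta=2q(\lambda-1)$, so
$$e^{t\tilde\theta\Delta}\le1+\tilde\theta\Delta(\sqrt\lambda-1)\le1+4\sqrt\lambda\,\bar I\Delta .$$
Multiplying the last two displays and using (6),
$$\mathbb Ee^{tV}\le e^{-I}+24\lambda\bar I\,\mathbb E\Delta\le e^{-I}\big(1+48K^4e^{-(m/2-3)I}I\big)\le e^{-(1-o(1))I}.$$
Since $J\le I$, this proves (21). ∎

### C.5 PROOF OF THEOREMS 2 AND 3

For Theorem 2, it suffices to treat strong and weak subsequences. Condition on the first $N_0$ inputs. Theorem 1(a) or (b), followed by Proposition 3, gives
$$\mathbb E\,\mathrm{Mis}(\hat z,z^*)\le e^{-NJ}+Ke^{-(1-o(1))(N-N_0)J}\le e^{-(1-\varepsilon-o(1))NJ}.\tag{23}$$
The $o(1)$ in Proposition 3 is uniform over the initial estimates involved, because the proposition applies to a worst-case sequence of them.

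We next extend (23) to any $z\in\mathcal B$. Its cluster sizes are those of $z^*$, up to factors $1+O(1/(K^4\omega))$. In the strong case, $J_0(z)\sim J(z)\sim I$. In the weak case, $J_0(z)\gtrsim J_0$ by Proposition 1(b). So (A) holds for $z$ in both cases.

In the weak case we also have $J(z)\sim J$. To see this, align $z$ with $z^*$ and delete the at most $d_*$ objects on which they differ. The remaining table has the same law under both. Lemma 2, applied to each, gives $\rho_{ab}(z)\sim\rho_{ab}(z^*)$ uniformly in $a\ne b$. Applying (23) to a worst-case sequence in $\mathcal B$ proves the uniform upper bound.

A diagonal argument lets $\varepsilon\to0$, and Proposition 2 then gives (5). Since $\mathbb P(\mathrm{Mis}>0)\le n\,\mathbb E\,\mathrm{Mis}$, exact recovery holds when $\liminf NJ/\log n>1$. The converse is the second part of Proposition 2.

Theorem 3(a) follows in the same way from Theorem 1(b) and Proposition 3(ii), using $J\sim I$.

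For Theorem 3(b), Theorem 1(c) provides a deterministic sequence tending to zero that bounds both $K^4d/m$ and $R^3|\tilde\theta/\theta-1|$ with probability $1-o(1)$. On this event, Proposition 3 bounds the conditional risk by $e^{-(1-\varepsilon-o(1))NJ}$, since (C) implies $\log K=o(NJ)$. By Markov's inequality, the loss exceeds $NJ$ times this bound with conditional probability at most $1/(NJ)\to0$. Letting $\varepsilon\to0$ slowly completes the proof. ∎
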